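\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gph}{\mathcal G}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tok}[1]{\langle\mathrm{#1}\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Two-Layer Flows Solve Graph Reachability\\ in $O(n^{0.268})$ Integration Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow driven by a two-layer Transformer can decide directed reachability, but the known construction spends one Euler step on every edge of the path, and so needs up to $n-1$ steps on $n$ vertices. We prove that $n^{2-\sqrt3+\varepsilon}$ steps suffice for every $\varepsilon>0$, up to logarithmic factors; here $2-\sqrt3<0.268$. The network still has two layers, a cached prompt, a single evolving answer position and a time-independent velocity, and its width grows only by a polylogarithmic factor. It uses softmax attention, starts from pure Gaussian noise, and with high probability separates the answer from the whole vocabulary by a constant margin. The guarantee covers the exact flow and all sufficiently fine Euler grids. The proof develops a recursive search that reads the graph through one attention head and takes its random bits from the initial noise. The resulting exponent is smaller than the best published one, $1/3$, for the more permissive semi-streaming model.
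\end{abstract}

\section{Introduction}

A flow model \citep{lipman} produces its answer by integrating a velocity field, and each integration step costs one evaluation of a network. When flows are used for reasoning, it is natural to ask how many evaluations a task requires.

Directed reachability is the standard test case for latent reasoning \citep{hao}. \citet{zhu} solve it with continuous thoughts that carry out a breadth-first search in superposition. \citet{ufm} obtain the corresponding result for flows: a two-layer Transformer defines a linear velocity field whose solution identifies the reachable candidate. Its Euler rollout needs exactly as many steps as the distance to that candidate. Repeated squaring gives logarithmic depth \citep{merrill}, but it maintains a reachability matrix, whereas this flow maintains one vector of linear dimension.

We show that one vector of near-linear dimension supports a polynomially faster search. Softmax attention can restrict a search step to many disjoint parts of the graph at once. The flow can therefore prepare regions that it has not yet reached, and cross them quickly when it arrives.

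The paper makes three contributions. (i) We lower the worst-case number of Euler steps from $n-1$ to $O(n^{0.268})$ for vocabularies of polynomial size. (ii) We give the graph algorithm behind this bound. Its central component answers a growing sequence of reachability queries through subproblems whose total size is, up to logarithmic factors, that of a single query. (iii) We realize the algorithm as an autonomous flow that starts from noise and has a constant decoding margin.

\section{Background}

\subsection{Conditional flows}

\paragraph{Setup.}
For a prompt $c$ and a gain $\lambda>0$, the answer state $z_t\in\mathbb R^d$ follows
\begin{equation}\label{eq:flow}
\dot z_t=\lambda f_c(z_t),\qquad t\in[0,1].
\end{equation}
On a grid $0=t_0<\dots<t_N=1$, the Euler rollout is $z_{t_{k+1}}=z_{t_k}+(t_{k+1}-t_k)\lambda f_c(z_{t_k})$. A linear decoder $W_{\mathrm{dec}}$ turns the final state into one logit for each of the $V$ tokens.

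\paragraph{Network.}
Each layer consists of causal softmax attention and a ReLU MLP with one hidden layer. There are residual connections and no normalization. Token embeddings are orthonormal and positional encodings are sinusoidal. The state occupies its own block of coordinates at the last position, and $f_c(z)$ is a linear projection of the output there. Earlier positions do not see $z$, so they are evaluated once and cached.

\subsection{Graph reachability}

\paragraph{Task and prompt.}
An instance consists of a directed graph $\gph$ with at most $n$ vertices, a root $r$, and two candidates $c_1,c_2$. Exactly one candidate, $c^\star$, is reachable from $r$. Vertices are tokens, edges are distinct, and cycles are allowed. We use the prompt of \citet{zhu} and \citet{ufm},
\[
c=(\tok s,u_1,v_1,\tok e,\dots,u_m,v_m,\tok e,\tok Q,c_1,c_2,\tok R,r,\tok A).
\]

\paragraph{The linear flow.}
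Theorem~1 of \citet{ufm} takes $f_c$ to be the adjacency operator of $\gph$, computed by linear attention of width $O(V)$, and places the root in the initial state. The guaranteed margin is $\min_{k<n}\lambda^k/k!$. The Euler rollout separates the candidates if and only if $N\ge\dist(r,c^\star)$. Their bound for a perturbed initial state is informative when the noise scale is below the margin times $e^{-\lambda\sqrt m}$.

\section{Fewer Integration Steps than Hops}

We write $\Lambda=\log_2V$.

\begin{theorem}[Existence of a fast flow]\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all $V$ and $n\le V$. There are a two-layer Transformer and a linear decoder, depending only on $\varepsilon$, $V$ and $n$, whose state dimension, residual width and MLP width are at most $V\Lambda^C$ and whose weights have magnitude at most $V^C$. Given any instance, put
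\[
\lambda_0=\Lambda^C\min\bigl\{1+\dist(r,c^\star),\ n^{2-\sqrt3+\varepsilon}\bigr\},
\]
and draw $z_0\sim\mathcal N(0,\sigma^2I)$ for any $\sigma\in[1/V,V]$. With probability at least $1-1/V$,
\[
(W_{\mathrm{dec}}z_1)_{c^\star}\ \ge\ 1+\max_{v\ne c^\star}(W_{\mathrm{dec}}z_1)_v
\]
holds simultaneously for every gain $\lambda\ge\lambda_0$, both for the exact solution of \eqref{eq:flow} and for every Euler rollout with step sizes at most $1/\lambda$.
\end{theorem}

\paragraph{Why the flow is insensitive to the grid.}
One coordinate of the state is a clock. Each of the others stores a bit in its sign and is attracted to $+1$ or $-1$. The clock lets groups of these coordinates be overwritten in turn, and the attraction removes the error caused by discretization. The flow thus executes a randomized program, which we describe in Section~\ref{sec:search}. The theorem is proved in Appendix~\ref{app:final}.

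\begin{corollary}[Number of Euler steps]\label{cor:steps}
If $V\le n^{O(1)}$, there is an $N=O(n^{0.268})$ such that $N$ uniform Euler steps from standard Gaussian noise solve each instance with probability at least $1-1/V$.
\end{corollary}

To see this, take $\varepsilon=5\cdot10^{-5}$, so that $2-\sqrt3+\varepsilon<0.268$, and set $\lambda=N=\lceil\Lambda^Cn^{2-\sqrt3+\varepsilon}\rceil$.

\begin{remark}[Nearby answers]
The first term of the minimum preserves the dependence on the instance. On no instance does the required number of steps exceed that of the linear flow by more than a polylogarithmic factor.
\end{remark}

\section{Searching Through One Attention Head}\label{sec:search}

Throughout, $\Ot$ hides a power of $\Lambda$ whose exponent may depend on $\varepsilon$. By adding unused tokens, we assume that $V$ is a power of two and exceeds a constant depending on $\varepsilon$.

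\subsection{Query programs}

\begin{definition}[Query program]\label{def:program}
Fix $\Ot(V)$ \emph{features} $F_j$, each a Cartesian product of two sets of tokens. A \emph{query} consists of integers $x_u,y_v\in[-1,V]$ for all tokens $u,v$, and integer thresholds $\theta_j\in[0,V^2]$. It is \emph{admissible} if $x_u\le y_v$ for every edge $u\to v$ of $\gph$. An edge is \emph{tight} if equality holds. The reply states, for each $j$, whether $F_j$ contains at least $\theta_j$ tight edges.

A \emph{query program} is a fixed NAND circuit of size $\Ot(V)$ and depth $\Ot(1)$. In each round it reads its memory, the previous reply, the tokens $r,c_1,c_2$, and a flag marking the first round. It outputs a new memory and a query. The initial memory and reply consist of independent uniform bits. The program \emph{succeeds in $q$ rounds} if all its queries are admissible and, from round $q$ on, $\Lambda$ designated memory bits spell $c^\star$.
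\end{definition}

Appendix~\ref{app:flow} shows that a flow can execute each round in $\Ot(1)$ Euler steps. The main work is to bound the number of rounds.

\begin{proposition}[Search]\label{prop:search}
For every $\varepsilon>0$ there is a query program that, on each instance and with probability at least $1-V^{-2}$, succeeds in $\Ot\bigl(\min\{1+\dist(r,c^\star),\,n^{2-\sqrt3+\varepsilon}\}\bigr)$ rounds.
\end{proposition}

\subsection{Where the exponent comes from}

The following outline ignores logarithms and cycles; the proof is in Appendix~\ref{app:search}. A graph $G$ is \emph{$L$-thin} if each vertex has at most $L$ ancestors and at most $L$ descendants. We measure a search problem by its \emph{size} $\Pi=|G|L$, where $|G|$ is the number of vertices. Initially $\Pi\le n^2$. Problems of size below $n$ fit in the state and can be solved quickly.

\paragraph{Cutting paths.}
For a parameter $a$, the pivot decomposition of \citet{jls} partitions $G$ into classes that are $L/a^2$-thin, while cutting a given path into about $a$ pieces. A search in $G$ becomes $a$ successive searches inside the classes.

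\paragraph{Pivot tables.}
With $K$ preliminary searches, we record which vertices of a random sample reach each vertex, and which are reached by it. For any source set, this table decides some vertices outright. The undecided ones form a problem that is thinner by a further factor $K$. The preliminary searches are themselves accelerated by tables, built from the bottom up along a topological order. Building the table therefore takes $K$ subproblems of size $\Pi'=\Pi/(a^2K)$.

\paragraph{Growing source sets.}
The sources of the $a$ successive searches only grow. We group undecided vertices by how long they have been undecided. Recent groups contain few vertices on average. Old groups serve many searches, which pays for finer tables. Both effects lead to $a$ subproblems of \emph{total} size $\Pi'$.

\paragraph{Balancing.}
If a problem of size $\Pi$ has cost proportional to $\Pi^\alpha$, the subproblems cost $(K+a^{1-\alpha})(\Pi')^\alpha$ in total. For $K=a^{1-\alpha}$ this is of order $a^{1-4\alpha+\alpha^2}\Pi^\alpha$. The exponent of $a$ is negative when $2-\sqrt3<\alpha<1$.

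\section{Related work}

\paragraph{Latent reasoning.}
The closest results are those of \citet{ufm} and \citet{zhu}. We take from them the task, the prompt and the caching of edges in the first layer. \citet{bai} study superposition of candidate sequences in flow language models. The logarithmic-depth construction of \citet{merrill} updates $n^3$ padding positions. \citet{xie} prove that a looped Transformer with a frozen cache needs one loop per hop on pointer chasing. Their bound assumes that the total number of bits read from the cache is sublinear in the number of vertices, so it does not apply at our width.

\paragraph{Parallel and streaming reachability.}
Building on \citet{fineman}, \citet{jls} obtain parallel depth $n^{1/2+o(1)}$ with near-linear work. \citet{abps} improve this on non-sparse graphs, using $\Ot(m)$ additional edges. In the semi-streaming model, an algorithm has $\Ot(n)$ memory and unrestricted computation between passes over the edges. There, \citet{assadi} use $n^{1/2+o(1)}$ passes, and the best published bound we know is $n^{1/3+o(1)}$, due to \citet{hlmt}. A query of Definition~\ref{def:program} can be answered in one pass. Our flow therefore cannot be obtained by translating these bounds: with $V=O(n)$, its search already takes $O(n^{0.268})$ passes. We use only the stated bound of \citet{hlmt}, and do not claim that our techniques are disjoint from theirs.

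\paragraph{Sources of the techniques.}
Lemmas~\ref{lem:survivors} and~\ref{lem:cover} adapt the analysis of \citet{fineman} and \citet{jls}. Searching from sampled vertices goes back to \citet{uy}, and discarding reached vertices to speed up a parallel search appears in \citet{spencer}. Pivots serve as positive and negative certificates in reachability indices such as that of \citet{oreach}. We also use layering by height \citep{mirsky}, the logarithmic method \citep{bentley}, and the peeling decoder of \citet{iblt}. Bootstrapping a search structure from a weaker one, and removing cycles by random ball growing, are related to \citet{hjs} and \citet{bnw}. Simulating an iteration by a clocked differential equation is due to \citet{branicky}.

\section{Limitations}

The result concerns expressivity. We do not show that training finds these weights, and we report no experiments. The constant $C$ is large, so the improvement is asymptotic. We retain orthonormal embeddings. Unlike the linear flow with its noiseless initialization, our flow has a small failure probability, needs a gain of at least $\lambda_0$, and restricts the largest step size. We prove no matching lower bound.

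\section{Conclusion}

A two-layer flow with one answer position can search much faster than one hop per step. With a cached prompt and near-linear width, it solves directed reachability from Gaussian noise in $O(n^{0.268})$ Euler steps. Whether rollout training can discover such a speedup is left open.

\begin{thebibliography}{99}\small
\bibitem[Ashvinkumar et~al.(2026)]{abps} V.~Ashvinkumar, A.~Bernstein, M.~Probst Gutenberg, T.~Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.
\bibitem[Assadi et~al.(2022)]{assadi} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA, 2022.
\bibitem[Bai et~al.(2026)]{bai} H.~Bai, F.~Izermine, O.~Davis, T.~K. Rusch. Efficient reasoning with flow language models. arXiv:2610.09416, 2026.
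\bibitem[Batcher(1968)]{batcher} K.~Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
\bibitem[Bentley and Saxe(1980)]{bentley} J.~Bentley, J.~Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem[Bernstein et~al.(2022)]{bnw} A.~Bernstein, D.~Nanongkai, C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.
\bibitem[Branicky(1995)]{branicky} M.~Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} 138, 1995.
\bibitem[Fineman(2018)]{fineman} J.~Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC, 2018.
\bibitem[Goodrich and Mitzenmacher(2011)]{iblt} M.~Goodrich, M.~Mitzenmacher. Invertible Bloom lookup tables. Allerton, 2011.
\bibitem[Haeupler et~al.(2025)]{hjs} B.~Haeupler, Y.~Jiang, T.~Saranurak. Reducing shortcut and hopset constructions to shallow graphs. arXiv:2508.20302, 2025.
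\bibitem[Hanauer et~al.(2021)]{oreach} K.~Hanauer, C.~Schulz, J.~Trummer. O'Reach: even faster reachability in large graphs. SEA, 2021.
\bibitem[Hao et~al.(2024)]{hao} S.~Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.
\bibitem[Hoppenworth et~al.(2026)]{hlmt} G.~Hoppenworth, G.~Z. Li, S.~Mahabadi, J.~Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061, 2026.
\bibitem[Izermine et~al.(2026)]{ufm} F.~Izermine, H.~Bai, O.~Davis, T.~K. Rusch. Unrolled flow models for reasoning. arXiv:2610.09759, 2026.
\bibitem[Jambulapati et~al.(2019)]{jls} A.~Jambulapati, Y.~P. Liu, A.~Sidford. Parallel reachability in almost linear work and square root depth. FOCS, 2019.
\bibitem[Ladner and Fischer(1980)]{ladner} R.~Ladner, M.~Fischer. Parallel prefix computation. \emph{J. ACM} 27, 1980.
\bibitem[Lipman et~al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, M.~Le. Flow matching for generative modeling. ICLR, 2023.
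\bibitem[Merrill and Sabharwal(2025)]{merrill} W.~Merrill, A.~Sabharwal. A little depth goes a long way: the expressive power of log-depth transformers. arXiv:2503.03961, 2025.
\bibitem[Mirsky(1971)]{mirsky} L.~Mirsky. A dual of Dilworth's decomposition theorem. \emph{Amer. Math. Monthly} 78, 1971.
\bibitem[Spencer(1997)]{spencer} T.~Spencer. Time-work tradeoffs for parallel algorithms. \emph{J. ACM} 44, 1997.
\bibitem[Ullman and Yannakakis(1991)]{uy} J.~Ullman, M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.} 20, 1991.
\bibitem[Xie et~al.(2026)]{xie} Q.~Xie et al. Expressivity gains and frozen-KV bottlenecks in looped Transformers. arXiv:2612.12433, 2026.
\bibitem[Zhu et~al.(2025)]{zhu} H.~Zhu, S.~Hao, Z.~Hu, J.~Jiao, S.~Russell, Y.~Tian. Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514, 2025.
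\end{thebibliography}

\appendix
\section*{Appendix Overview}

\begin{itemize}
\item Appendix~\ref{app:search} constructs the query program and proves Proposition~\ref{prop:search}.
\item Appendix~\ref{app:flow} specifies the Transformer, analyzes its exact and discretized dynamics, and proves Theorem~\ref{thm:main}.
\end{itemize}

\section{The Search: Construction and Proofs}\label{app:search}

\subsection{Notation and conventions}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$u\preceq v$ & a path, possibly empty, leads from the ancestor $u$ to the descendant $v$\\
$u\prec v$ & $u\preceq v$ and $v\not\preceq u$\\
$\cl_G(S)$ & closure of $S$: all descendants of its vertices in $G$\\
$L$; $\Pi=|G|L$ & thinness bound; size of a call\\
$\tau$ & resolution of a pivot table\\
$\ell$, $\mu$ & bound on a list length; length of a sequence of source sets\\
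\bottomrule
\end{tabular}
\end{center}

\paragraph{Probability.}
Constants in $O(\cdot)$ may depend on $\varepsilon$. An event holds \emph{w.h.p.} if its failure probability can be made smaller than any fixed power of $1/V$ by increasing these constants. Each biased coin or random integer is generated from $O(\Lambda)$ uniform bits, and agrees w.h.p.\ with an exact draw. Samples are independent unless stated otherwise. Until Appendix~\ref{app:assemble}, we assume that recursive calls return exact answers.

\paragraph{Local operations.}
For $\Ot(V)$ records of $\Ot(1)$ bits, sorting and segmented prefix sums have circuits of size $\Ot(V)$ and depth $\Ot(1)$ \citep{batcher,ladner}. They provide simultaneous look-ups, grouping, ranking and removal of duplicates. Apart from queries and recursion, each procedure below performs $\Ot(1)$ such operations and elementary arithmetic on records. The memory contains a program counter and a stack of $O(\Lambda)$ frames of $\Ot(V)$ bits. A single circuit evaluates all instructions and selects the current one.

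\paragraph{Ranked graphs and labellings.}
A graph is \emph{ranked} if it comes with a topological numbering of its strong components by integers in $[0,V)$. A \emph{call} asks for $\cl_G(S)$, where $G$ is ranked and promised to be $L$-thin. Its size is $|G|L$. A \emph{step} adds to a set all its out-neighbors. Every statement also applies to reversed graphs.

A \emph{labelling} of $G$ is an integer function $\psi$ on a union of strong components, such that $\psi(u)\le\psi(v)$ whenever $u\preceq v$ both lie in its domain. The graph $G[\psi]$ consists of the domain and of the edges whose ends have equal labels. It inherits the ranking. We order tuples of labels lexicographically and replace them by their ranks. If $\psi$ is \emph{total}, that is, defined everywhere, every path between two vertices with equal labels lies in $G[\psi]$.

\paragraph{Halving.}
For ranked $G$ and $0\le i\le\Lambda$, put $G_i=G[\lfloor\mathrm{rank}/2^i\rfloor]$, so that $G_\Lambda=G$. Closure in $G_0$ is a local operation. A path in $G_i$ uses at most one edge outside $G_{i-1}$. Hence
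\begin{equation}\label{eq:halving}
\cl_{G_i}=\cl_{G_{i-1}}\circ\ \mathrm{step}_{G_i}\circ\cl_{G_{i-1}}.
\end{equation}
The same identity holds for $G_i[\pi]$ and $G_{i-1}[\pi]$, for any labelling $\pi$ of $G_i$.

\subsection{Reading edges from the prompt}

Let $\gph^+$ be $\gph$ together with $\Ot(V)$ extra edges kept in memory. An \emph{implicit} graph is specified by a function $\varphi$ from a set of vertices to $\{0,\dots,V-1\}$, with $\varphi(u)\le\varphi(v)$ on every edge of $\gph^+$ inside that set. Its edges are those with equality. If a ranked graph $G$ is implicit, then so is $G[\psi]$, through $(\varphi,\psi)$. A graph is \emph{stored} if its edge list is in memory.

\begin{lemma}[Steps and edge lists]\label{lem:edges}
The features can be chosen so that a forward or backward step in an implicit graph takes $O(1)$ rounds, and an implicit $L$-thin graph with $|G|L\le V$ can be converted into a stored graph in $\Ot(1)$ rounds.
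\end{lemma}

\begin{proof}
The extra edges are handled locally. For a set $Z$ of vertices of $G$, let $x_u=\varphi(u)$ on $Z$ and $x_u=-1$ elsewhere. Let $y_v=\varphi(v)$ on $G$ and $y_v=V$ elsewhere. This query is admissible, and its tight edges are exactly the prompt edges of $G$ with source in $Z$. The features $[V]\times\{v\}$ give a forward step. Symmetrically, the features $\{u\}\times[V]$ give a backward step. Binary search on the thresholds finds the number of tight edges in every feature in $O(\Lambda)$ rounds.

For each power of two $s\le2V$ there is a family $\mathcal H_s$ of $\Lambda+2$ maps $[V]\to[256s]$ with the following property. For every set of at most $s$ tokens, some map \emph{isolates} at least half of them, meaning that they share their value with no other token of the set. Indeed, if a random map fails on a given set of $k$ tokens, at least $k/4$ of them collide with an earlier one. This has probability at most $2^k256^{-k/4}=2^{-k}$. A random family therefore fails with probability at most $\sum_{k\ge1}V^k2^{-k(\Lambda+2)}<1$.

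For each power of two $s\le V$, each $g\in\mathcal H_{2V/s}$ and each $g'\in\mathcal H_s$, include every product of a fiber of $g$ and a fiber of $g'$ as a feature. For each bit position, also include that product restricted to targets whose bit is one. There are $O(V\Lambda^4)$ such features.

Choose $s\in[L,2L)$, so that $|G|\le2V/s$. Find $g\in\mathcal H_{2V/s}$ that isolates at least half of the vertices whose edges are still unlisted, and let $Z$ be the isolated ones. For each $u\in Z$ and each fiber of each $g'\in\mathcal H_s$, the counts give the number of out-neighbors of $u$ in the fiber and the sums of their bits. Subtract the contributions of neighbors already found. Any fiber with remaining count one then spells a new neighbor. Since $u$ has at most $s$ out-neighbors, each such pass finds at least half of the missing ones. Thus $O(\Lambda)$ passes finish $Z$, and $O(\Lambda)$ choices of $Z$ finish $G$.
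\end{proof}

\subsection{Two sampling lemmas}

\begin{lemma}[Pivot lists]\label{lem:lists}
Let $\leadsto$ be a relation on at most $V$ vertices, and let $P$ be a set of pivots such that each list $\{x\in P:x\leadsto v\}$ has at most $\ell$ elements. W.h.p.\ all lists can be recovered from $O(\ell\Lambda^2)$ nonadaptive evaluations of the map $S\mapsto\{v:x\leadsto v\text{ for some }x\in S\}$.
\end{lemma}

\begin{proof}
In one trial, select each pivot with probability $1/(2\ell)$. For each bit position and bit value, evaluate the map on the selected pivots whose name has that value at that position. Exactly one selected pivot is related to $v$ if and only if, at every position, $v$ appears for exactly one value. In that case we read off its name. A given member of the list of $v$ is found with probability at least $1/(4\ell)$, so $O(\ell\Lambda)$ trials suffice.
\end{proof}

\begin{lemma}[Survivors]\label{lem:survivors}
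Let $\lhd$ be an irreflexive, asymmetric relation on a set of at most $V$ elements. Sample each element with probability $p$. Call $u$ a survivor if $x\lhd u$ for every sampled $x$. The number of survivors is at most $2/p$ in expectation, and $O(\Lambda/p)$ w.h.p.
\end{lemma}

\begin{proof}
Put $T(u)=\{x:\text{not }x\lhd u\}$. Then $u\in T(u)$, and for any $u,u'$ we have $u\in T(u')$ or $u'\in T(u)$. Any $i$ of these sets have total size at least $i(i+1)/2$, so the $i$-th smallest has size at least $(i+1)/2$. The element $u$ survives with probability $(1-p)^{|T(u)|}$. The expectation is therefore at most $2\sum_{j\ge1}(1-p)^j\le2/p$. For a large constant $c_0$, w.h.p.\ no $u$ with $|T(u)|>c_0\Lambda/p$ survives, and there are at most $2c_0\Lambda/p$ other elements.
\end{proof}

\subsection{Pivot tables}

Let $G$ be ranked and $L$-thin, and let $1\le\tau\le L$. A \emph{table at resolution $\tau$} consists of two vertex samples $P,P'$, each of rate $1/\tau$, and of the lists of sampled ancestors and sampled descendants of every vertex. W.h.p.\ these lists have length $O(\Lambda L/\tau)$.

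Given a source set $S$, write $R=\cl_G(S)$. The descendant lists of $S$ determine $P\cap R$. We can thus compute
\begin{equation}\label{eq:sets}
\begin{gathered}
D=\cl_G(P\cap R),\qquad
Y=\{v:\text{all descendants of $v$ in $P$ lie in }R\},\\
X=Y\setminus D
\end{gathered}
\end{equation}
by local operations. The sets $D$ and $Y$ are closed under taking descendants, and $D\subseteq R\subseteq Y$. The vertices of $X$ are the undecided ones.

\begin{lemma}[Undecided vertices]\label{lem:undecided}
Suppose $S$ is independent of the table. W.h.p., local operations yield a labelling $\psi$ with domain $X$ and $O(\Lambda)$ values, such that $G[\psi]$ is $O(\Lambda\tau)$-thin. Consequently, $R$ can be computed with $O(\Lambda)$ calls on $G[\psi]$ and $O(\Lambda)$ steps.
\end{lemma}

\begin{proof}
W.h.p.\ each $v\in X\cap R$ has $O(\Lambda\tau)$ ancestors in $R$, because $P$ would otherwise meet them and put $v$ in $D$. Likewise, each $v\in X\setminus R$ has $O(\Lambda\tau)$ descendants outside $R$. In particular, every strong component in $X$ has $O(\Lambda\tau)$ vertices. Condition on $P$. W.h.p.\ each of these ancestor and descendant sets contains $O(\Lambda)$ elements of $P'$. A chain in $X\cap P'$ consists of a part outside $R$ followed by a part inside $R$, so its length is $O(\Lambda)$.

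For $v\in X$, let $\eta^-(v)$ be the largest $i$ for which there is a chain $x_1\prec\dots\prec x_i\prec v$ with all $x_j\in X\cap P'$. Define $\eta^+(v)$ in the same way using descendants. Both are computed by $O(\Lambda)$ rounds of look-ups. Along a path $\eta^-$ cannot decrease and $\eta^+$ cannot increase. Hence $\psi=\eta^--\eta^+$ is a labelling, and comparable vertices with equal labels agree in both $\eta^-$ and $\eta^+$.

Fix $v$ and $i$, and reveal $P'$ in order of rank. Whether a vertex $u\in X$ satisfies $u\prec v$ and $\eta^-(u)=i$ is determined before its own coin is revealed. The probability that there are at least $c_0\Lambda\tau$ such vertices and none is sampled is at most $e^{-c_0\Lambda}$. If one is sampled, then $\eta^-(v)>i$. A union bound shows that w.h.p.\ each $v$ has only $O(\Lambda\tau)$ ancestors in $X$ with the same value of $\eta^-$, including its own strong component. The argument for descendants is symmetric, which proves thinness.

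A path from $S$ to a vertex of $R\setminus D$ stays in $X$ and changes label $O(\Lambda)$ times. Starting from $S\cup D$, it therefore suffices to alternate $O(\Lambda)$ times between closure in $G[\psi]$ and a step in $G$.
\end{proof}

\begin{lemma}[Building a table]\label{lem:table}
Let $K=L/\tau=\Ot(1)$. W.h.p.\ a table at resolution $\tau$ can be built with $O(\Lambda^2)$ batches of calls. Each batch has $O(K\Lambda^3)$ calls that can be issued simultaneously. Each call has at most $|G|$ vertices and thinness $O(\Lambda\tau)$.
\end{lemma}

\begin{proof}
Build tables for $G_0,\dots,G_\Lambda$ in turn, with fresh samples. By Lemma~\ref{lem:lists}, the table for $G_i$ requires $O(K\Lambda^3)$ nonadaptive closures in $G_i$ and its reverse. For $i=0$ these are local. For $i>0$, equation~\eqref{eq:halving} reduces each to two closures in $G_{i-1}$. Their source sets are independent of the table for $G_{i-1}$, since exact closures do not depend on that table. Apply Lemma~\ref{lem:undecided} to all of them in lockstep. This takes $O(\Lambda)$ batches for each $i$.
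\end{proof}

\subsection{Growing source sets}

\begin{lemma}[Incremental closure]\label{lem:growing}
Let $G$ have a table at resolution $\tau\ge\mu$, where $\mu=\Ot(1)$. Suppose that sets $S_1\subseteq\dots\subseteq S_\mu$ arrive one at a time. They may depend on earlier closures, but are independent of the table. W.h.p.\ each closure can be computed before the next set arrives, using in all $O(\mu\Lambda^6)$ calls. These calls have thinness $O(\Lambda^2\tau)$, and their sizes sum to $O(\Lambda^8\tau|G|)$.
\end{lemma}

\begin{proof}
Let $R_t,D_t,Y_t,X_t,\psi_t$ be the objects of \eqref{eq:sets} and Lemma~\ref{lem:undecided} for $S_t$. The sets $D_t$ and $Y_t$ grow with $t$. The \emph{birth time} of a vertex is the first $t$ for which it lies in $Y_t$. Birth times cannot increase along a path, because $Y_t$ is closed under taking descendants.

At time $e$, let $b$ be the largest power of two dividing $e$, and create a \emph{block} for the interval $I=(e-b,e]$. Its graph $G_I$ is the subgraph of $G[\psi_e]$ induced by the vertices of $X_e$ born in $I$. These vertices form a union of strong components. The graph $G_I$ is $c_0\Lambda\tau$-thin for a constant $c_0\ge1$. Build a fresh table for it at resolution $c_0\Lambda\tau/b\ge1$, and keep the block at the times $e,\dots,e+b-1$. By the binary expansion of $t$, the intervals kept at time $t$ partition $\{1,\dots,t\}$.

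At time $t$, start from $S_t\cup D_t$ and visit the kept blocks from latest to earliest. For each block, alternate $O(\Lambda)$ times between closure in $G_I$ and a step in $G$. The closures use the table of $G_I$, of which their source sets are independent. Only vertices of $R_t$ are added.

Conversely, take a path from $S_t$ to a vertex of $R_t\setminus D_t$. Each vertex $w$ on it lies in $Y_t\setminus D_t$. It is born in some kept interval $I$, with right end $e\le t$. Then $w\in Y_e$ and $w\notin D_e$, so $w$ belongs to $G_I$. The path visits the blocks from latest to earliest and changes label $O(\Lambda)$ times within each. The procedure therefore traverses it and returns $R_t$.

By Lemmas~\ref{lem:undecided} and~\ref{lem:table}, a block of length $b$ uses $O(b\Lambda^5)$ calls for its table and $O(b\Lambda^2)$ calls afterwards. Each has thinness $O(\Lambda^2\tau/b)$ and at most $|G_I|$ vertices. Their sizes sum to $O(\Lambda^7\tau|G_I|)$. There are at most $\mu/b$ blocks of length $b$, and their vertex sets are disjoint. Summing over the $O(\Lambda)$ values of $b$ gives the bounds.
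\end{proof}

\subsection{Cutting paths}\label{app:cover}

Let $a=\Lambda^\kappa$, where the integer constant $\kappa\ge3$ is fixed in Appendix~\ref{app:recursion}. Let $G$ be ranked and $L$-thin, with $L\ge a^4$. Put $L_1=c_0\Lambda L/a^2$ for a large constant $c_0$.

A \emph{cover} of $G$ is a list of $O(\Lambda)$ pairs $(\psi,H)$. In each pair, $\psi$ is a labelling such that $G[\psi]$ is $L_1$-thin, and $H$ is a set of $\Ot(|G|)$ \emph{shortcuts} $(x,y)$ with $x\preceq y$. Whenever $u\preceq v$, some pair must lead from $u$ to $v$ in at most $\Lambda a$ moves. A move is an edge of $G$, a shortcut in $H$, or a path in $G[\psi]$.

\begin{lemma}[Covers]\label{lem:cover}
W.h.p.\ a cover can be built from $O(\Lambda^5)$ forward and backward closures in graphs $G[\pi]$ with $\pi$ total.
\end{lemma}

\begin{proof}
We describe one pair. Maintain an ordered partition of the vertices, with no edge from a later class to an earlier one. Each class is \emph{open} or \emph{closed}. Initially there is one open class.

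At level $j=0,\dots,2\kappa$, sample pivots in the open classes with probability $p_j=\Lambda^j/L$. Let $\In(v)$ and $\Out(v)$ be the pivots in the class of $v$ that are its ancestors and its descendants. Add shortcuts from $\In(v)$ to $v$ and from $v$ to $\Out(v)$. Split each open class according to the pair $(\In,\Out)$, and order the parts by $|\In|-|\Out|$, breaking ties arbitrarily. Along an edge inside a class, $\In$ can only grow and $\Out$ can only shrink, so the new partition is again ordered. Close each new class with $\In\cap\Out\ne\emptyset$. At the end, $\psi$ is the class index, restricted to the open classes.

\emph{Thinness.}
On the ancestors of $v$ in its old class, take $\lhd$ to be $\prec$. Suppose that one of them, $u$, lies in the same new open class as $v$. Every sampled ancestor $x$ belongs to $\In(v)=\In(u)$, and hence not to $\Out(u)$. Thus $u$ is a survivor. By Lemma~\ref{lem:survivors} and symmetry, the open classes after level $j$ are $O(\Lambda/p_j)$-thin w.h.p. This gives the bound $L_1$. It also shows that all pivot lists have length $O(\Lambda^2)$ w.h.p. By Lemma~\ref{lem:lists}, each level needs $O(\Lambda^4)$ closures.

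\emph{Number of moves.}
Fix a path, and regard it as one active piece. For an active piece $Q$, let $S^-(Q)$ be the ancestors of its last vertex within its class. Let $S^+(Q)$ be the descendants of its first vertex within its class. If a pivot falls in both sets, two shortcuts join the ends of $Q$, and we retire it. Otherwise no vertex of $Q$ enters a closed class. The refinement then cuts $Q$ into active pieces $Q_i$ lying in distinct classes. Their number is at most one plus the number of pivots in $S^-(Q)\cup S^+(Q)$.

For $x\in S^-(Q)$, let $\iota(x)$ be the first position on $Q$ that $x$ reaches. Define
\[
x\lhd u\quad\Longleftrightarrow\quad u\not\preceq x\ \text{ and }\ \bigl(x\preceq u\ \text{ or }\ \iota(u)<\iota(x)\bigr).
\]
This relation is irreflexive and asymmetric. Suppose $Q$ is not retired, $u\in S^-(Q_i)$, and $x\in S^-(Q)$ is a pivot. If $u\preceq x$, then $x$ is in the list $\Out$ of the class of $Q_i$, and so in $S^+(Q)$, a contradiction. If $\iota(x)\le\iota(u)$, then $x$ reaches the last vertex of $Q_i$, so $x\in\In(u)$. Hence $x\lhd u$. The disjoint sets $S^-(Q_i)\subseteq S^-(Q)$ therefore consist of survivors, and have expected total size at most $2/p_j$. The same holds for $S^+$.

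Let $\nu_j$ be the expected number of active pieces after level $j$, and let $s_j$ be the expected sum of $|S^-|+|S^+|$ over them. We have shown
\[
\nu_j\le\nu_{j-1}+p_js_{j-1},\qquad s_j\le4\nu_{j-1}/p_j,
\]
with $\nu_{-1}=1$ and $s_{-1}\le2L$. Thus $\nu_0\le3$, and $\nu_j\le\nu_{j-1}+4\Lambda\nu_{j-2}$ for $j\ge1$. By induction, $\nu_j\le(3\sqrt\Lambda)^{j+1}$. The expected number of retired and final pieces is at most $\sum_j\nu_j=O(\sqrt\Lambda\,a)$. Each piece, with the edge following it, takes at most three moves. By Markov's inequality, the path takes at most $\Lambda a$ moves with probability at least $1/2$. Hence $O(\Lambda)$ independent pairs $(\psi,H)$ serve all $u\preceq v$ w.h.p.
\end{proof}

\subsection{The recursion}\label{app:recursion}

We may assume $\varepsilon\le1/2$. Put $\delta=\varepsilon/3$ and $\alpha=2-\sqrt3+\delta$, so that $4\alpha-1-\alpha^2>0$. Fix $\kappa$ with
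\[
\kappa\ge2+5/\delta,\qquad\kappa(4\alpha-1-\alpha^2)\ge25.
\]

\begin{lemma}[Ranked graphs]\label{lem:ranked}
Closure in an implicit ranked graph with at most $n$ vertices takes $\Ot(n^{2-\sqrt3+\varepsilon})$ rounds w.h.p., with recursion depth $O(\Lambda)$.
\end{lemma}

\begin{proof}
Start with $L=n$. A call with $L<a^4$ is answered by $\lceil L\rceil=\Ot(1)$ steps. For other calls we distinguish three cases. In each, the work outside subcalls takes $\Ot(1)$ rounds.

\emph{Stored graphs.}
Build a table at resolution $L/a$ and apply Lemma~\ref{lem:undecided}. Merge each batch of calls into one call on the disjoint union of their graphs. By Lemma~\ref{lem:table} there are $O(\Lambda^2)$ merged calls. Each has $O(a\Lambda^3|G|)$ vertices and thinness $O(\Lambda L/a)$. One level of recursion thus multiplies both the size and the number of calls by at most $\Lambda^5$, and divides the thinness by at least $\Lambda^{\kappa-2}$. Starting from $L\le n$, the accumulated factor is at most $n^{5/(\kappa-2)}\le n^\delta$. A stored call of size at most $n^{1-\delta}$ therefore takes $\Ot(n^\delta)$ rounds. All its subcalls have size at most $n$. The size bounds the number of edges, so they fit in memory.

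\emph{Small implicit graphs.}
If the size is at most $n^{1-\delta}$, list the edges by Lemma~\ref{lem:edges} and use the previous case.

\emph{Large implicit graphs.}
Let the size be $\Pi>n^{1-\delta}$. Suppose we have a cover of $G_i$, and want a closure in $G_i[\pi]$ with $\pi$ total. For each pair $(\psi,H)$, build a table for $F=G_i[(\pi,\psi)]$ at resolution
\[
\tau=L_1/K,\qquad K=a^{1-\alpha}.
\]
Note that $\tau\ge\Lambda a$. Starting from the sources, repeat the following $\mu=\Lambda a$ times: close the current set in $F$, take a step in $G_i[\pi]$, and follow the shortcuts of $H$ whose ends have equal $\pi$. The sources for $F$ grow and are independent of its table, so Lemma~\ref{lem:growing} applies. Return the union over all pairs.

Because $\pi$ is total, each shortcut followed represents a path in $G_i[\pi]$. For the same reason, a sequence of moves between two vertices with equal $\pi$ never changes $\pi$. The result is therefore the exact closure.

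Now build covers of $G_0,\dots,G_\Lambda$ in turn by Lemma~\ref{lem:cover}. The closures needed for $G_0$ are local. By \eqref{eq:halving}, those needed for $G_i$ can be computed with the cover of $G_{i-1}$. Finally, use the cover of $G_\Lambda=G$ to answer the call.

In all, $O(\Lambda^7)$ graphs $F$ are treated. Put $\Pi'=\Pi/(a^2K)$, so that $\tau|G|=O(\Lambda\Pi')$. For each $F$, the table takes $O(K\Lambda^5)$ calls of size $O(\Lambda^2\Pi')$. Lemma~\ref{lem:growing} takes $O(a\Lambda^7)$ calls of total size $O(\Lambda^9\Pi')$. By concavity, $k$ nonnegative numbers with sum $s$ have $\alpha$-th powers summing to at most $k^{1-\alpha}s^\alpha$. The sizes $\Pi_j$ of all subcalls thus satisfy
\begin{equation}\label{eq:contract}
\sum_j\Pi_j^\alpha\le O(\Lambda^{23})\,(K+a^{1-\alpha})\,(\Pi')^\alpha
=O(\Lambda^{23})\,a^{1-4\alpha+\alpha^2}\,\Pi^\alpha\le\tfrac12\Pi^\alpha.
\end{equation}
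Each subcall has thinness $O(\Lambda^2\tau)\le L/2$, which bounds the depth.

By \eqref{eq:contract}, the sum of $\Pi^\alpha$ over all implicit calls is at most $2n^{2\alpha}$. So at most $2n^{(1+\delta)\alpha}$ of them are large. Each has $\Ot(1)$ subcalls, and a subcall that is not large takes $\Ot(n^\delta)$ rounds. Since $(1+\delta)\alpha+\delta\le2-\sqrt3+\varepsilon$, the bound follows.
\end{proof}

\subsection{Graphs with cycles}

\begin{lemma}[Computing a ranking]\label{lem:rank}
W.h.p.\ a ranking of $\gph$ can be computed with $\Ot(1)$ closures in implicit ranked graphs and $\Ot(1)$ further rounds. The procedure adds $\Ot(n)$ edges to $\gph^+$ without changing reachability.
\end{lemma}

\begin{proof}
The query $x=y=0$ identifies the tokens that occur in edges. We take these and $r$ as the vertices. Maintain a vertex set $U$ and a ranking of $\gph^+-U$, starting with all vertices in $U$. We describe a phase that replaces $U$ by a subset $U'$, keeping each vertex with probability at most $1/2$. After $O(\Lambda)$ phases, $U$ is empty w.h.p.

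A phase refines an ordered partition as in Lemma~\ref{lem:cover}, starting from one open class, and deletes some vertices along the way. For $u,v$ in one class, let $w(u,v)$ be the least number of vertices of $U$, endpoints included, on a path from $u$ to $v$ inside that class. Let $W=c_0\Lambda^2$ for a large integer $c_0$. At level $j=0,\dots,\Lambda$:
\begin{enumerate}
\item Sample pivots in the open classes with probability $p_j=2^j/V$. Draw a uniform integer $\rho_j$ from $((\Lambda+1-j)W,(\Lambda+2-j)W]$.
\item Delete each $v\in U$ for which some pivot $x$ has $w(x,v)=\rho_j$ or $w(v,x)=\rho_j$.
\item Write $u\leadsto v$ if $w(u,v)<\rho_j$, with $w$ evaluated before the deletions. Split, order and close the classes as before, using the pivot lists $\In(v)=\{x:x\leadsto v\}$ and $\Out(v)=\{x:v\leadsto x\}$.
\end{enumerate}

Let $u\to v$ be an edge between undeleted vertices of an open class. If $x\in\In(u)$, then $w(x,v)\le\rho_j$. Equality would force $v\in U$ and delete $v$. Thus $\In(u)\subseteq\In(v)$, and similarly $\Out(v)\subseteq\Out(u)$. The partition of the undeleted vertices therefore remains ordered, and defines an implicit graph.

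For each $v$, apply Lemma~\ref{lem:survivors} to the set $\{u:u\leadsto v\}$, where $x\lhd u$ means $x\leadsto u$ and not $u\leadsto x$. As in Lemma~\ref{lem:cover}, its members in the same new open class as $v$ are survivors. There are $O(\Lambda/p_j)$ of them w.h.p., and likewise in the other direction. Radii decrease with $j$, and $w$ cannot decrease when classes shrink. So at every level, w.h.p.\ each vertex has $O(\Lambda)$ pivots within the largest possible radius. At level $0$ this holds because $p_0=1/V$. A vertex is thus deleted with probability $O(\Lambda/W)$ per level, and at most $1/2$ in the whole phase. Let $U'$ be the deleted vertices.

At the last level every vertex of an open class is a pivot and is related to itself, so all classes end up closed. The vertices of a closed class reach, and are reached by, a common pivot. We may therefore add a directed cycle through each class to $\gph^+$. The ordered classes are then the strong components of $\gph^+-U'$, in topological order.

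It remains to compute the pivot lists for $w\le\rho_j-1$ and $w\le\rho_j$, which also determine the deletions. By Lemma~\ref{lem:lists}, it suffices to compute $Z_i=\{v:\min_{x\in S}w(x,v)\le i\}$ for $i\le\rho_j=\Ot(1)$. Let $\pi$ be the class index and $F=(\gph^+-U)[\pi]$, which is implicit and ranked. Then $Z_0=\cl_F(S\setminus U)$. To obtain $Z_{i+1}$ from $Z_i$, first add the vertices of $U$ that lie in $S$ or are out-neighbors of $Z_i$. Then add their out-neighbors outside $U$, and close in $F$. All neighbors are taken within classes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}\label{app:assemble}

\begin{proof}
The main routine ranks the graph by Lemma~\ref{lem:rank} and computes the closure of $r$ by Lemma~\ref{lem:ranked}. It takes $\Ot(n^{2-\sqrt3+\varepsilon})$ rounds and makes at most $V^2$ calls in total.

Outside its subcalls, each call uses $\Ot(V)$ random bits. Reserve one independent string of this length for the main routine and one for each recursion depth. All calls at the same depth share a string. To justify this, consider the ideal call tree, in which every call receives exact answers from its children. Say that a call is \emph{bad} if one of its own high-probability events fails, and discard the descendants of bad calls.

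Exact answers depend only on the input of a call. The inputs at depth $i$ are therefore functions of the strings of smaller depth, and are independent of the string of depth $i$. Each call is bad with conditional probability at most $V^{-5}$, and so is the main routine. With probability at least $1-V^{-2}$, none is bad. By induction from the leaves, the actual execution then agrees with the ideal one. Its memory bounds hold and its queries are admissible.

Run this routine and an ordinary breadth-first search from $r$ in alternate rounds. As soon as either reports a reachable candidate, write it to the output bits. From then on, keep these bits and issue the query $x=y=0$.
\end{proof}

\section{The Flow: Construction and Proofs}\label{app:flow}

\subsection{State and clock}

Take the program of Proposition~\ref{prop:search}, and let $q_{\max}=\Ot(V)$ be its worst-case round bound. Insert copy gates so that its circuit has $B-1\ge1$ layers, each reading only the preceding one. Here $B=\Ot(1)$.

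The state consists of $B$ \emph{registers} and one further coordinate $\zeta$. Register $0$ holds the memory and the last reply. Register $k\ge1$ holds layer $k$ of the circuit, so register $B-1$ contains the next memory and query. We encode true as $+1$ and false as $-1$. A coordinate $z_i$ \emph{holds} the bit $b$ if $bz_i\ge1/2$. Define
\[
s(x)=\max\{-1,\min\{1,2x\}\},\qquad\clip(x)=\max\{0,\min\{1,x\}\}.
\]
If $z_i$ holds $b$, then $s(z_i)=b$.

The $\zeta$-component of $f_c$ is the constant $V^3$. The \emph{clock} $\omega=\zeta/V^3$ then satisfies $\omega_t=\omega_0+\lambda t$, both for the exact flow and on every grid. Put $\omega_*=5\Lambda+1$. For $0\le j<Bq_{\max}$, \emph{slot} $j$ is the clock interval $\omega_*+7j+[0,7]$, and it belongs to register $(j+1)\bmod B$.

The \emph{gate} $w_k(\omega)$ of register $k$ vanishes outside its slots. Within each of them it rises linearly to $1$ on $[0,1]$, equals $1$ on $[1,6]$, and falls linearly to $0$ on $[6,7]$. The first-round flag equals $+1$ until the end of slot $0$, falls linearly to $-1$ during slot $1$, and stays there.

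\subsection{Layer 1: caching}

Let $M=3n^2+11$, which exceeds the prompt length by at least four. Position $i$ has encoding $(\cos(i/M),\sin(i/M))$. For each offset $k\in\{1,2,3,4\}$, one head uses the score $\beta\cos((i-j-k)/M)$, which is bilinear in the encodings of $i$ and $j$. It copies token embeddings into its own buffer. For $i>k$, the position $j=i-k$ wins by at least $\beta(1-\cos(1/M))\ge\beta/(3M^2)$. With $\beta=3M^2\ln(16M)$, it receives attention at least $15/16$.

By orthonormality, any $0/1$ function of the token at offset $k$ is approximated within $1/16$ by a linear functional of that buffer, with values in $[0,1]$. For a feature, let $\chi$ and $\chi'$ be the functionals for membership in its two factors, at offsets $2$ and $1$. The MLP computes
\[
\clip\bigl(2(\mathbf 1[\text{current token}=\tok e]+\chi+\chi')-9/2\bigr).
\]
This is exactly the indicator of the feature at edge tokens, and zero elsewhere. In the same way it computes the bits of $c_1,c_2,r$ at $\tok A$, from offsets $4,3,1$.

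The MLP also computes all values $s(z_i)$, the gates and the flag. These are continuous piecewise-linear functions of single coordinates, with $\Ot(V)$ breakpoints in total. One hidden layer of width $\Ot(V)$ suffices.

\subsection{Layer 2: counting tight edges}

The numbers $x_u,y_v,\theta_j$ are stored in binary in register $B-1$, with offset one for $x_u$ and $y_v$. They are thus affine functions of the values $s(z_i)$. The second layer has one head. Its keys consist of the cached indicators of the source and target of an edge, and the indicator of $\tok s$. Its query at $\tok A$ is chosen to give the scores
\[
(x_u-y_v)\ln(8M)\ \text{ at the edge }u\to v,\qquad\ln(8M^2)\ \text{ at }\tok s,\qquad0\ \text{ elsewhere}.
\]
Its values are the feature indicators. Let $o_j\in[0,1]$ be the output for feature $j$.

\begin{lemma}[Counting]\label{lem:count}
Suppose register $B-1$ holds an admissible query, and $F_j$ contains $k_j$ tight edges. Then $|8M^2o_j-k_j|\le1/8$.
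\end{lemma}

\begin{proof}
Tight edges have unnormalized weight $1$, and other edges have weight at most $1/(8M)$. The numerator of $o_j$ lies in $[k_j,k_j+1/8]$. The denominator lies in $[8M^2,8M^2+M]$. The claim follows from $k_j\le M$.
\end{proof}

Each register coordinate $i$ has a \emph{drive} $\gamma_i$, an affine function of the quantities computed so far. For a copy of the bit $b$ it is $b$. For a NAND of $b$ and $b'$ it is $1-b-b'$. For reply bit $j$ it is $4(8M^2o_j-\theta_j+1/2)$. Register bits are read through $s$.

Suppose that, during a slot of some register, the preceding register holds its correct contents. Then the value $b_i$ prescribed by the program for each coordinate of the current register satisfies
\begin{equation}\label{eq:drive}
b_i\gamma_i\ge1.
\end{equation}
For reply bits this uses Lemma~\ref{lem:count}.

Choose $\Gamma=V^{O(1)}$ with $|\gamma_i|\le\Gamma$ in every state. For a coordinate $i$ of register $k$, the second MLP outputs $f_{c,i}(z)=T_i-z_i$, where
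\begin{equation}\label{eq:target}
T_i=s(z_i)+2\clip\bigl(\gamma_i-\Gamma(1-w_k)\bigr)-2\clip\bigl(-\gamma_i-\Gamma(1-w_k)\bigr).
\end{equation}
This needs $O(1)$ hidden units per coordinate. All widths are $\Ot(V)$, and all weights have magnitude $V^{O(1)}$. Keys and values do not depend on $z$. Hence $f_c$ is globally Lipschitz, and \eqref{eq:flow} has a unique solution.

\subsection{Noise and discretization}

In clock time, the exact flow is $dz_i/d\omega=T_i-z_i$. An Euler step is
\[
z_i\leftarrow(1-h)z_i+hT_i,\qquad h=\lambda\Delta t\le1.
\]
The next lemma covers both. For a rollout, its statements refer to grid points.

\begin{lemma}[Registers]\label{lem:registers}
Suppose every coordinate of $z_0$ has magnitude in $[V^{-5},V^3]$.
\begin{enumerate}
\item[(i)] When the clock first reaches $\omega_*$, each register coordinate holds its initial sign. From then on its magnitude is at most $3$.
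\item[(ii)] A coordinate holding $b$ continues to hold it as long as its gate is zero or $b\gamma_i\ge1$.
\item[(iii)] If $b\gamma_i\ge1$ throughout a slot of its register, the coordinate holds $b$ by the end of that slot.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $|\omega_0|\le1$, the gates vanish for at least $5\Lambda$ units of clock time, during which $T_i=s(z_i)$. By symmetry, let $z_i>0$. Below $1/2$, a step multiplies $z_i$ by $1+h\in[2^h,2]$. At or above $1/2$, it multiplies $z_i-1$ by $1-h\in[0,e^{-h}]$. After $5\Lambda$ units, $z_i\in[1/2,3]$. The exact flow has factors $e^h$ and $e^{-h}$ in the two regimes, with the same conclusion. The bound $|z_i|\le3$ persists because $|T_i|\le3$.

(ii) In either case, \eqref{eq:target} gives $bT_i\ge1$ whenever $bz_i\ge1/2$. This half-line is therefore invariant for both dynamics.

(iii) While the gate equals $1$, we have $bT_i\ge-1+2=1$. An Euler step then leaves $1-bz_i$ at most $1-h$ times its previous value. The steps starting in the part $[1,6]$ of the slot have total length at least $4$, and they finish by the end of the slot. Initially $1-bz_i\le4$, so afterwards $1-bz_i\le4e^{-4}<1/2$. For the exact flow, the same bound follows from $\frac{d}{d\omega}(1-bz_i)\le-(1-bz_i)$. Part (ii) covers the rest of the slot.
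\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

\begin{proof}
The state dimension is $\Ot(V)\le V^2$. For $\sigma\in[1/V,V]$, a given coordinate of $z_0$ has magnitude below $V^{-5}$ with probability at most $V^{-4}$. It has magnitude above $V^3$ with probability at most $V^{-4}$. The hypothesis of Lemma~\ref{lem:registers} thus fails with probability at most $2V^{-2}$.

The signs of register $0$ are independent uniform bits. By Proposition~\ref{prop:search}, except with probability $V^{-2}$, the program started from these bits succeeds in
\[
q=\Ot\bigl(\min\{1+\dist(r,c^\star),\,n^{2-\sqrt3+\varepsilon}\}\bigr)
\]
rounds. Both events hold with probability at least $1-3V^{-2}\ge1-1/V$. Neither depends on the gain or the grid. Assume that they hold.

During a slot, all other gates vanish, so the preceding register keeps its contents by Lemma~\ref{lem:registers}(ii). By \eqref{eq:drive} and part (iii), the register of the slot acquires the contents prescribed by the program. By induction on slots, every $B$ slots execute one round.

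For large enough $C$, we have $\lambda\ge\lambda_0\ge1+\omega_*+7Bq$, so round $q$ is complete by $t=1$. The output coordinates of register $0$ then hold the code of $c^\star$. Later slots drive them toward the same bits. By part (ii), they still hold this code at $t=1$, even if that time falls inside a slot.

Let row $v$ of $W_{\mathrm{dec}}$ be the $\pm1$ code of $v$ on the output coordinates, and zero elsewhere. For $v\ne c^\star$, the difference between the logits of $c^\star$ and $v$ is $2\sum_i|z_{1,i}|$, summed over the bits in which their codes differ. There is at least one such bit, so the difference is at least $1$.
\end{proof}

\end{document}
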